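# Optimal recovery thresholds: a sharp trace-distance bound, and coherent information for stabiliser codes of any rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal threshold of a quantum code is often located through the loss of coherent information. Kim showed that this is justified for a bounded number of logical qubits, as a consequence of a bound on the optimal fidelity in terms of the mutual trace distance. We first obtain the best possible form of that bound in every logical dimension. We then remove the restriction on the number of logical qubits for qubit stabiliser codes under bit-flip, depolarising or erasure noise. The total loss of coherent information is at most a constant times the negative logarithm of the optimal fidelity at any higher noise rate, and the constant does not depend on the code. The two thresholds therefore coincide at every code rate and distance. After averaging over the signs of the stabilisers, the same holds for independent non-Pauli noise whose increments have full Kraus rank, such as amplitude damping at non-zero temperature. Counterexamples show that neither the stabiliser assumption nor the average over signs can be dropped.

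---

***Introduction*** — Finding the best recovery channel for a large code is rarely feasible, so thresholds are often computed indirectly. One entangles the logical qubits with a reference, applies the noise, and asks up to which noise strength the loss $I$ of coherent information vanishes as the number $N$ of physical qubits grows [1]. Vanishing loss guarantees recovery [2]. The converse is less clear.

Take, for example, a code storing $K=\Theta(N)$ qubits, and suppose its best recovery fails with probability $N^{-1/2}$. This is below threshold. Yet a rare failure could destroy all $K$ qubits, so Fano's inequality allows $I$ to grow like $\sqrt N$. If that happened over an interval of noise strengths, coherent information would give the wrong threshold.

Kim [3] avoids this problem with the mutual trace distance, which bounds the optimal fidelity on both sides with no dependence on $K$. He deduces that coherent information gives the optimal threshold when $K=O(1)$, and notes that the argument fails at finite rate. For growing $K$, Zhao and Liu [4] show that recoverability forces $I/K\to0$. For stabiliser codes under product Pauli noise, Tomamichel [5] shows that an extensive loss $I\ge\gamma N$ makes the fidelity exponentially small. Strong converses above the quantum capacity are now known for general channels [6]. None of these results controls a loss $I=o(K)$. Vijay, Colmenarez and Lee [7] prove a dimension-free equivalence, but for Rényi indices $n\ge2$ and a postselected channel.

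In this work we strengthen the bound of Ref. [3] in two ways. For arbitrary codes and noise, we determine its optimal form. For stabiliser codes, we prove a dimension-free bound in terms of coherent information itself, by comparing two noise strengths. For non-Pauli product noise this bound holds on average over stabiliser signs. We then construct codes outside these hypotheses for which coherent information does give the wrong threshold. Longer proofs are in the Supplemental Material (SM).

***Optimal recovery and the mutual trace distance*** — Let a code of dimension $d\ge2$ in a system $Q$ be maximally entangled with a reference $R$, in the state $\Phi_{RQ}$. After a noise channel $\mathcal E$ on $Q$ the state is $\rho'_{RQ}$, purified by an environment $E$. We write

$$
\begin{aligned}
f&=(F_{\rm e}^{\rm opt})^2=\max_{\mathcal R}\,\langle\Phi|\mathcal R_Q[\rho'_{RQ}]|\Phi\rangle,\\
T&=\tfrac12\|\rho'_{RE}-\rho'_R\otimes\rho'_E\|_1,\\
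I&=I'_{R:E}=\ln d-S[\rho'_Q]+S[\rho'_{RQ}].
\end{aligned}
$$

These are the squared optimal entanglement fidelity, the mutual trace distance, and the loss of coherent information. Logarithms are natural. Further noise cannot raise $f$ or lower $I$.

The Schumacher–Westmoreland (SW) recovery [2] has squared fidelity at least $e^{-I}$, as does the twirled Petz recovery [8,9]. Hence

$$f\ge e^{-I}.\tag{1}$$

Several two-sided estimates of optimal recovery use fidelity-type quantities [10]. The one in terms of $T$ is the following.

**Theorem** (Theorem 1 of Ref. [3]).
$$1-T\le F_{\rm e}^{\rm SW}\le F_{\rm e}^{\rm opt}\le\sqrt{1-T^2/4}.\tag{2}$$

Our first result replaces the upper bound by the exact extremal curve.

**Theorem 1** (Sharp upper bound for the optimal entanglement fidelity). *For every code of dimension $d$ and every noise channel,*

$$T^2\le(1-f)(f+\kappa_dT),\qquad \kappa_d=\frac{d^2-2}{d^2-1}.\tag{3}$$

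*For each $d$ and each $f\in[d^{-2},1]$, equality holds for an unencoded qudit under depolarising noise. In particular,*

$$1-T\le F_{\rm e}^{\rm SW}\le F_{\rm e}^{\rm opt}\le\sqrt{\frac{1-T+\sqrt{(1-T)(1+3T)}}{2}}.\tag{4}$$

*Neither outer expression can be improved, as a bound on $F_{\rm e}^{\rm opt}$, by a continuous function of $T$ alone.*

The proof is in SM Sec. I. Equation (3) implies $1-f\ge T^2/2$, so it improves on Eq. (2) for every $T>0$. For small $T$ it gives $1-f\ge T^2-O(T^3)$, a gain of a factor of four. The upper bound in Eq. (2) never falls below $\sqrt3/2$, whereas that in Eq. (4) reaches zero. Thus $T$ also detects complete failure.

**Corollary 1.** *For any sequence of codes and channels, $F_{\rm e}^{\rm opt}\to0$ if and only if $T\to1$.*

***Coherent information for stabiliser codes*** — No analogue of Eq. (4) holds for $I$ at a single noise strength. For $N$ unencoded qubits with bit-flip probability $1/(N\sqrt{\ln N})$, we have $f\to1$ while $I\ge\sqrt{\ln N}$. To locate a threshold, however, it is enough to compare $I$ with the fidelity under slightly more noise.

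**Definition 1** (Sector average). The $N-K$ generators of a qubit stabiliser code have $2^{N-K}$ joint eigenspaces, one for each choice of signs. Each is a code of dimension $d=2^K$. We denote by $\bar f$ and $\bar I$ the uniform averages of $f$ and $I$ over these sectors.

This describes a code stored in a random Pauli frame that is known to the recovery. Pauli and erasure channels are covariant under Pauli strings, which map the sectors onto one another, so for them $\bar f=f$ and $\bar I=I$. In general, Eq. (1) and convexity give $\bar f\ge e^{-\bar I}$.

Let $\mathcal D_s[\rho]=(1-s)\rho+s\,{\rm tr}[\rho]\,\mathbb 1/2$ be the single-qubit depolarising channel.

**Theorem 2** (Dimension-free upper bound from coherent information). *For every qubit stabiliser code, every product $\mathcal E=\bigotimes_i\mathcal E_i$ of single-qubit channels, and every $0<s\le1$,*

$$\bar f(\mathcal D_s^{\otimes N}\mathcal E)\le e^{-c(s)\,\bar I(\mathcal E)},\qquad c(s)=\frac{s^2}{512\ln^2(16/s)}.\tag{5}$$

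The channels $\mathcal E_i$ may be coherent or non-unital. Nothing is assumed about the rate, distance or locality of the code. For Pauli and erasure noise the constant improves, and the added noise need not be depolarising.

**Theorem 3** (Pauli and erasure noise). *Fix any qubit stabiliser code.*

*(a) Let $G_1,\dots,G_n$ be non-trivial subgroups of the $N$-qubit Pauli group modulo phases. Let each of the channels $\mathcal E$ and $\mathcal G$ apply a product of independent errors, one from each $G_j$. Suppose that under $\mathcal G$ every element of $G_j$ has probability at least $\delta>0$, for every $j$. Then*

$$f(\mathcal G\mathcal E)\le e^{-\delta I(\mathcal E)}.\tag{6}$$

*(b) For independent erasures at rates $p'<p$,*

$$f(p)\le e^{-(1-p'/p)\,I(p')}.\tag{7}$$

The subgroups may overlap and act on many qubits, so part (a) includes correlated faults. For bit flips with $p'<p\le1/2$, take $\delta=(p-p')/(1-2p')\ge p-p'$. Every stabiliser code then obeys

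$$e^{-I(p)}\le f(p)\le e^{-(p-p')\,I(p')}.\tag{8}$$

For a family of codes and a noise parameter $p\ge0$, set
$$p_{\rm th}^{\rm opt}=\sup\{p:f(p)\to1\},\qquad p_{\rm th}^{I}=\sup\{p:I(p)\to0\},$$
with limits taken as $N\to\infty$ and $\sup\emptyset=0$.

**Theorem 4** (Coherent information gives the optimal threshold at any rate). *For any family of qubit stabiliser codes under independent bit-flip ($p\le 1/2$), depolarising or erasure noise,*

$$p_{\rm th}^{I}=p_{\rm th}^{\rm opt},\qquad \inf\{p:I(p)\to\infty\}=\inf\{p:f(p)\to0\}.\tag{9}$$

*The same holds, with $\bar f$ and $\bar I$ in place of $f$ and $I$, for noise $(\mathcal E^{(p)})^{\otimes N}$ with the following property. Whenever $p'<p$, we have $\mathcal E^{(p)}=\mathcal G\mathcal E^{(p')}$ for a qubit channel $\mathcal G$ with positive definite Choi matrix.*

*Proof.* For each $p'<p$ there is $c>0$, independent of the code, such that

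$$e^{-\bar I(p)}\le\bar f(p)\le e^{-c\bar I(p')}.\tag{10}$$

For the first three models this follows from Theorem 3. In the last case, $\mathcal G'=(\mathcal G-s\mathcal D_1)/(1-s)$ is a channel for small $s>0$, and $\mathcal G=\mathcal D_s\mathcal G'$. Apply Theorem 2 to $(\mathcal G'\mathcal E^{(p')})^{\otimes N}$, whose loss is at least $\bar I(p')$.

By Eq. (10), $\bar I(p)\to0$ implies $\bar f(p)\to1$, which implies $\bar I(p')\to0$ for all $p'<p$. Likewise $\bar I(p')\to\infty$ implies $\bar f(p)\to0$ for all $p>p'$, which implies $\bar I(p)\to\infty$. ∎

The last case covers any coherent rotation combined with depolarising noise of strictly increasing strength. It also covers thermal amplitude damping,

$$\mathcal A_{p,\nu}[\rho]=(1-\nu)\mathcal A_p[\rho]+\nu X\mathcal A_p[X\rho X]X,\qquad 0<\nu<1,$$

where $\mathcal A_p$ is amplitude damping with decay probability $p$. At fixed $\nu$ these channels form a semigroup, and for $p>0$ they have four linearly independent Kraus operators. In all the settings of Theorem 4 the twirled Petz scheme attains the optimal threshold, since it satisfies Eq. (1). This answers, in those settings, a question of Ref. [3].

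Theorems 2 and 3(a) are proved as follows. Dense coding turns $\bar I$ into the conditional entropy of a classical message sent with product states. We take the best decoder for the stronger noise and let it simulate the extra noise itself. This smooths its measurement operators, and their logarithms then bound the conditional entropy.

Smoothing a decoder to strengthen Fano's inequality is an idea of Liu, van Handel and Verdú [11], who use classical reverse hypercontractivity [12] and pay a term of order $\sqrt N$. Here the difference between the two channels supplies the smoothing, and no such term appears. That a shift of bias yields dimension-free bounds goes back to Talagrand's inequalities on the two-point space [13].

Non-Pauli noise requires a quantum inequality. For a product state $\rho=\bigotimes_i\rho_i$, define

$$\mathcal P_iM=\mathbb 1_i\otimes{\rm tr}_i[\rho_iM],\qquad \mathcal S_\eta=\prod_i\big[(1-\eta)\,{\rm id}+\eta\mathcal P_i\big].\tag{11}$$

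**Proposition 1** (Logarithm of a smoothed test). *Let $0<\eta\le1/16$, and let $\rho=\bigotimes_{i=1}^N\rho_i$ be a state on $(\mathbb C^4)^{\otimes N}$ with $\rho_i\ge\eta\mathbb 1$. For every non-zero $M$ with $0\le M\le\mathbb 1$,*

$$-{\rm tr}\big[\rho\ln(\mathcal S_\eta^2M)\big]\le\frac{2\ln^2(1/\eta)}{\eta^2}\,\ln\frac1{{\rm tr}[\rho M]}.\tag{12}$$

Quantum reverse hypercontractivity was developed for weighted norms in Ref. [14]. Deducing Eq. (12) in that way would require passing through exponent zero, where those norms are discontinuous and the inequality can fail [15]. Our proof, in SM Sec. II, instead combines forward hypercontractivity with trace inequalities of Lieb and Stahl. Theorems 2 and 3 are proved in SM Secs. III–V.

***Codes whose two thresholds differ*** — For general codes, the condition $K=O(1)$ of Ref. [3] cannot be replaced by any weaker growth condition.

**Proposition 2** (Failure for general codes). *Take any family of codes storing $K\to\infty$ qubits in $N$ qubits. There is a family storing $K$ qubits in $N+1$ qubits with the following property. Under independent applications of any fixed non-unitary qubit channel, its optimal fidelity differs from the original one by $o(1)$, while $I=\Omega(\sqrt K)$.*

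So if the noise is non-unitary for every $p>0$, the new family has the original $p_{\rm th}^{\rm opt}$ but $p_{\rm th}^I=0$.

*Proof.* Let $V$ be the original encoder and $j=\lfloor\frac12\log_2K\rfloor$. Write logical states as $|b\rangle|\psi\rangle$ with $b\in\{0,1\}^j$. Encode them as $(V|b\rangle|\psi\rangle)|0\rangle$ if $b\ne0$, and as $|\psi\rangle|0\cdots0\rangle|1\rangle$ if $b=0$. This is an isometry. Its encoded Bell state has overlap $1-2^{-j}$ with that of $V\otimes|0\rangle$, so the fidelity of every decoder changes by $o(1)$, uniformly.

Let $\iota$ be the loss for one unencoded qubit. It is positive because a perfectly reversible qubit channel is unitary. Measure $b$ on the reference and call the remaining reference qubits $R_2$. Data processing and the chain rule give
$$I\ge I(R_2:E|b)\ge2^{-j}(K-j)\iota\ge\iota\sqrt K/2.\qquad∎$$

For non-Pauli noise, the sector average is also needed.

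**Proposition 3** (Failure for fixed signs). *There are $\nu\in(0,1)$ and a family of finite-rate qubit stabiliser codes, with fixed signs, for which $p_{\rm th}^I\le1/4<p_{\rm th}^{\rm opt}$ under $\mathcal A_{p,\nu}^{\otimes N}$.*

The construction is in SM Sec. VI. By Theorem 4, the two thresholds of this same family agree once the signs are randomised.

***Discussion and Outlook*** — Theorem 4 justifies the use of coherent information for finite-rate stabiliser codes, including quantum LDPC codes, under the noise models it lists. For general codes the mutual trace distance remains a valid diagnostic, and Theorem 1 gives the exact upper limit that it places on the fidelity.

Three questions remain.

(A) Amplitude damping at zero temperature has increments of Kraus rank two and is not covered by Theorem 4. We do not know whether its sector-averaged thresholds always agree.

(B) The constant in Theorem 2 is nearly quadratic in the added noise, while those in Theorem 3 are linear. We do not know the optimal order.

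(C) The codes in Proposition 3 have high-weight checks. Locality of the checks might make the sector average unnecessary.

---

# Supplemental Material

## I. PROOF OF THEOREM 1: SHARP UPPER BOUND ON THE OPTIMAL FIDELITY

Let $\pi=\mathbb 1/d$. For a state $\rho_{RQ}$ with $\rho_R=\pi$, let $t(\rho)$ be the mutual trace distance between $R$ and a purifying system. It is invariant under local unitaries and has two further properties.

First, a channel on $Q$ cannot decrease $t$, because the new purifying system contains the old one.

Second, $t$ is concave. Let $\psi_u$ purify $\rho_u$. The state $\sum_uq_u\psi_u\otimes|u\rangle\langle u|_U$ extends $\sum_uq_u\rho_u$, so it arises from a purification of that mixture by a channel on the purifying system. All the $R$-marginals equal $\pi$, so its mutual trace distance between $R$ and $EU$ is $\sum_uq_ut(\rho_u)$. Data processing gives concavity.

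Apply the optimal recovery, which we may take to have $d$-dimensional output. Then twirl with $U^*\otimes U$. The twirl is a finite mixture of local unitaries, and it produces the isotropic state $\rho_f$ whose overlap with $\Phi$ is $f$ [16]. Hence $T\le t(\rho_f)$.

To compute $t(\rho_f)$, let $U_0=\mathbb 1,U_1,\dots,U_{d^2-1}$ be the Weyl operators. Put $q_0=f$ and $q_j=(1-f)/(d^2-1)$ for $j\ge1$. A purification of $\rho_f$ is $C|\Phi\rangle|v\rangle_E$, where

$$C=\sum_j(U_j)_R\otimes|j\rangle\langle j|_E,\qquad |v\rangle=\sum_j\sqrt{q_j}\,|j\rangle.$$

Its marginals are $\rho_{RE}=C(\pi\otimes|v\rangle\langle v|)C^\dagger$ and $\rho_E={\rm diag}(q)$. Since $C$ commutes with $\pi\otimes{\rm diag}(q)$,

$$t(\rho_f)=\tfrac12\big\||v\rangle\langle v|-{\rm diag}(q)\big\|_1.$$

The matrix inside the norm is traceless. On the span of $|0\rangle$ and $\sum_{j\ge1}|j\rangle$ it equals

$$\begin{pmatrix}0&\sqrt{f(1-f)}\\ \sqrt{f(1-f)}&\kappa_d(1-f)\end{pmatrix},$$

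and on the orthogonal complement it is non-positive. So $t(\rho_f)$ is the larger root of $t^2=(1-f)(f+\kappa_dt)$. The other root is non-positive, and $0\le T\le t(\rho_f)$ gives Eq. (3). Replacing $\kappa_d$ by $1$ and solving for $f$ gives the upper bound in Eq. (4). The remaining inequalities there are those of Eq. (2).

*Sharpness of the upper bound.* If $f\ge d^{-2}$, then $\rho_f\le f\mathbb 1$. Every recovery therefore has squared fidelity at most $f\langle\Phi|\mathbb 1\otimes\mathcal R[\mathbb 1]|\Phi\rangle=f$. So the identity is the optimal recovery for the depolarising channel with Choi state $\rho_f$, and Eq. (3) is an equality. As $d\to\infty$, these examples approach the upper curve in Eq. (4).

*Sharpness of the lower bound.* For $0\le k<d$, define a distribution on $\mathbb Z_d$ by $q_0=(k+1)/d$, $q_1=\dots=q_k=0$, and $q_z=1/d$ otherwise. The state

$$\rho'_{RE}=\frac1d\sum_{e,z}q_z\,|e+z\rangle\langle e+z|_R\otimes|e\rangle\langle e|_E$$

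has $\rho'_R=\pi$, so it arises from some noise channel. It has $T=k/d$. By Uhlmann's theorem, $F_{\rm e}^{\rm opt}\le\max_\sigma F[\rho'_{RE},\pi\otimes\sigma_E]$, where $F$ is the root fidelity. Dephasing $E$ shows that $\sigma$ may be taken diagonal. Cauchy–Schwarz then gives

$$F_{\rm e}^{\rm opt}\le\sum_z\sqrt{q_z/d}\le1-T+d^{-1/2}.$$

Letting $d\to\infty$ completes the proof. ∎

## II. PROOF OF PROPOSITION 1: LOGARITHM OF A SMOOTHED TEST

Put $\lambda=\ln(1/\eta)$, $m={\rm tr}[\rho M]>0$ and $X=\mathcal S_\eta M$. The $\mathcal P_i$ are commuting, completely positive, unital projections that preserve expectations in $\rho$. Hence

$$X\ge\eta^Nm\mathbb 1>0,\qquad {\rm tr}[\rho X]=m,\qquad X\ge\eta\,\mathcal P_iX\quad\text{for all }i.\tag{S1}$$

We first find a state $\omega$, close to $\rho$ in relative entropy, in which $-\ln X$ has small expectation. We then change $\omega$ into $\rho$ one site at a time.

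### A. A tilted state

Let $w={\rm tr}[\rho X^2]\ge m^2$ and $\omega=X\rho X/w$, a positive definite state. We claim that

$${\rm tr}[\omega\ln X]\ge\ln m,\qquad D(\omega\|\rho)\le\frac{2\lambda}{\eta}\ln\frac1m.\tag{S2}$$

The first inequality follows from convexity of $y\ln y$:
$${\rm tr}[\omega\ln X]=\frac1{2w}{\rm tr}[\rho X^2\ln X^2]\ge\frac12\ln w\ge\ln m.$$

The second uses forward hypercontractivity. Dimension-free estimates of this kind are known [17]. We prove the version we need by Bonami's induction [18].

Regard matrices as vectors with the Hilbert–Schmidt inner product. Let $\Pi_i$ project site $i$ onto the unit vector $\rho_i^{1/2}$, and put $H=\sum_i(1-\Pi_i)$. On product operators one checks that $\Pi_i(M\rho^{1/2})=(\mathcal P_iM)\rho^{1/2}$. Therefore

$$X\rho^{1/2}=(1-\eta)^H(M\rho^{1/2}).\tag{S3}$$

For complex $\zeta$ define $\Gamma_\zeta\xi=\rho^{-\zeta/4}\,(\eta^{\zeta H}\xi)$, where the power of $\rho$ multiplies on the left. We show by induction on $N$ that

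$$\|\Gamma_1\xi\|_4\le\|\xi\|_2\tag{S4}$$

in Schatten norms. The case $N=0$ is trivial. Choose an orthonormal basis $e_0=\rho_1^{1/2},e_1,\dots,e_{15}$ of matrices on site 1, and write $\xi=\sum_ae_a\otimes\xi_a$. Then $\Gamma_1\xi=Y+Y'$, with

$$Y=\rho_1^{1/4}\otimes\Gamma_1\xi_0,\qquad Y'=\eta\sum_{a\ge1}\rho_1^{-1/4}e_a\otimes\Gamma_1\xi_a.$$

We have $\|\rho_1^{-1/4}e_a\|_4\le\eta^{-1/4}$ and $\eta^{3/4}\sqrt{15}\le1/2$. The inductive hypothesis and Cauchy–Schwarz give

$$y:=\|Y\|_4\le\|\xi_0\|_2,\qquad y':=\|Y'\|_4\le\frac12\Big(\sum_{a\ge1}\|\xi_a\|_2^2\Big)^{1/2}.$$

Expand $\|Y+Y'\|_4^4$ into sixteen traces. Those linear in $Y'$ vanish, because their site-1 factor is ${\rm tr}[\rho_1^{1/2}e_a]=0$ or its conjugate. Hölder's inequality bounds the others:

$$\|Y+Y'\|_4^4\le y^4+6y^2y'^2+4yy'^3+y'^4\le(y^2+4y'^2)^2\le\|\xi\|_2^4.$$

This proves Eq. (S4).

Imaginary powers of $\rho$ and of $\eta^H$ are unitary. So $\Gamma_\zeta$ is a contraction from the 2-norm to the 2-norm when ${\rm Re}\,\zeta=0$, and from the 2-norm to the 4-norm when ${\rm Re}\,\zeta=1$. It is analytic and bounded on the strip between these lines. Stein interpolation for Schatten norms gives, for $0<\theta<1$,

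$$\|\Gamma_\theta\xi\|_{2\alpha}\le\|\xi\|_2,\qquad \frac1\alpha=1-\frac\theta2.$$

Choose $\theta$ by $\eta^\theta=1-\eta$, so that $\eta/\lambda\le\theta<1$. Take $\xi=M\rho^{1/2}$. By Eq. (S3),
$$\|\rho^{-\theta/4}X\rho^{1/2}\|_{2\alpha}^2\le{\rm tr}[\rho M^2]\le m.$$

The relative entropy is at most the sandwiched Rényi divergence of any order $\alpha>1$ [19]. Since $(1-\alpha)/(2\alpha)=-\theta/4$,

$$D(\omega\|\rho)\le\frac{\alpha}{\alpha-1}\ln\big\|\rho^{-\theta/4}\omega\rho^{-\theta/4}\big\|_\alpha\le\frac2\theta\ln\frac mw\le\frac{2\lambda}\eta\ln\frac1m.$$

This completes the proof of Eq. (S2).

### B. Replacing one site

We use two published results.

*Lieb's inequality* [20]. For positive definite $\tau,Y,Z$,
$${\rm tr}\,e^{\ln\tau+\ln Y-\ln Z}\le\int_0^\infty{\rm tr}\big[\tau(Z+u)^{-1}Y(Z+u)^{-1}\big]\,du.$$

*Stahl's theorem*, formerly the BMV conjecture [21]. For Hermitian $C$ and $B$, there is a positive measure $\mu$ on the interval between the extreme eigenvalues of $B$ such that ${\rm tr}\,e^{C+tB}=\int e^{ta}\,d\mu(a)$ for all real $t$.

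**Lemma S1.** *Let $Y>0$ satisfy $Y\ge\eta\mathcal P_iY$. Let $\tau$ be a positive definite state, and put $\tau'=\rho_i\otimes{\rm tr}_i\tau$ and $r=2\eta/(2+\lambda)$. Then*

$${\rm tr}[\tau\ln Y]\le{\rm tr}\big[\tau'\ln\big((1-\eta)Y+\eta\mathcal P_iY\big)\big]+\frac1rD(\tau\|\tau').$$

*Proof.* Let $Z=\mathcal P_iY$ and $B=\ln Y-\ln Z$. Operator monotonicity of the logarithm gives $B\ge-\lambda$. By Stahl's theorem there is a bounded random variable $a\ge-\lambda$ with

$${\rm tr}\,e^{\ln\tau'+tB}=\mathbb E\,e^{ta}.$$

Differentiating at $t=0$ gives $\mathbb Ea={\rm tr}[\tau'B]$.

The operator $(Z+u)^{-1}\tau'(Z+u)^{-1}$ is $\rho_i$ tensored with an operator on the other sites. Its trace against $Y$ therefore equals its trace against $Z$. Lieb's inequality yields

$$\mathbb E\,e^a\le\int_0^\infty{\rm tr}[\tau'Z(Z+u)^{-2}]\,du=1.$$

With $\phi(a)=e^a-1-a$, this reads $\mathbb E\phi(a)\le-\mathbb Ea$.

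For $a\ge0$, the power series gives $\phi(ra)\le r^2\phi(a)$. For $-\lambda\le a\le0$, we have $\phi(ra)\le r^2a^2/2$ and $\phi(a)\ge a^2/(2+|a|)$. The latter is a rearrangement of $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$. In both cases,
$$\phi(ra)\le r^2(1+\lambda/2)\,\phi(a)=r\eta\,\phi(a).$$
Hence

$$\ln\mathbb E\,e^{ra}\le r\,\mathbb Ea+\mathbb E\phi(ra)\le r(1-\eta)\,\mathbb Ea.$$

The Gibbs variational principle states that $r\,{\rm tr}[\tau B]\le D(\tau\|\tau')+\ln{\rm tr}\,e^{\ln\tau'+rB}$. It now gives

$${\rm tr}[\tau B]\le(1-\eta)\,{\rm tr}[\tau'B]+\frac1rD(\tau\|\tau').$$

Add ${\rm tr}[\tau\ln Z]={\rm tr}[\tau'\ln Z]$ to the two sides. The lemma follows from operator concavity, $(1-\eta)\ln Y+\eta\ln Z\le\ln((1-\eta)Y+\eta Z)$. ∎

### C. Replacing all sites

Start from $X_0=X$ and $\omega_0=\omega$, and define

$$X_i=(1-\eta)X_{i-1}+\eta\mathcal P_iX_{i-1},\qquad \omega_i=\rho_i\otimes{\rm tr}_i\,\omega_{i-1}.$$

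Then $X_N=\mathcal S_\eta^2M$ and $\omega_N=\rho$. The last condition in Eq. (S1) passes to every $X_i$, because the maps are positive and commute. So Lemma S1 applies at each step.

The operator $\ln\omega_i-\ln\rho$ acts trivially on site $i$. Hence $D(\omega_{i-1}\|\omega_i)=D(\omega_{i-1}\|\rho)-D(\omega_i\|\rho)$, and these terms sum to $D(\omega\|\rho)$. Adding the $N$ inequalities and using Eq. (S2),

$$-{\rm tr}[\rho\ln X_N]\le-{\rm tr}[\omega\ln X]+\frac1rD(\omega\|\rho)\le\Big(1+\frac{\lambda(2+\lambda)}{\eta^2}\Big)\ln\frac1m.$$

Since $\lambda\ge\ln16$, the bracket is at most $2\lambda^2/\eta^2$. ∎

## III. RECOVERY AS A DENSE-CODING PROBLEM

Label Pauli strings $P_x$ by $x\in\mathbb F_2^{2N}$. Let $\mathsf S$ label the stabilisers, and $\mathsf S^\perp$ the strings that commute with them. Each $x\in\mathsf S^\perp$ has a logical class $\ell(x)=x+\mathsf S$, and there are $d^2$ classes.

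Let $\Omega_{AQ}$ consist of $N$ Bell pairs. For a channel $\mathcal E$ on $Q$, define

$$W_x(\mathcal E)=(P_x)_A\,\mathcal E_Q[\Omega]\,(P_x)_A.$$

If $\mathcal E$ is a product channel, each $W_x$ is a product of $N$ two-qubit states. Below, $x$ is uniform on $\mathsf S^\perp$. A *decoder* is a family of positive semidefinite operators $(M_\ell)$ on $AQ$ with $\sum_\ell M_\ell\le\mathbb 1$.

**Lemma S2.** *For every channel $\mathcal E$ on $Q$:*

*(i) $\bar I(\mathcal E)=S(\ell|AQ)$. Moreover, every decoder $(X_\ell)$ satisfies*
$$\bar I(\mathcal E)\le-\mathbb E_x\,{\rm tr}[W_x(\mathcal E)\ln X_{\ell(x)}].$$

*(ii) Some decoder $(M_\ell)$ satisfies ${\rm tr}[W_x(\mathcal E)M_{\ell(x)}]=\bar f(\mathcal E)$ for every $x\in\mathsf S^\perp$.*

For Pauli noise, the identity in (i) is the known expression of $I$ as the entropy of the logical error given the syndrome [1,4].

*Proof.* Transposition changes Pauli strings only by signs. Measuring the stabilisers on $A$ therefore projects $\Omega$ onto the encoded Bell state $\Phi^\sigma$ of a uniformly random sector $\sigma$. The corresponding eigenspace in $A$ serves as the reference $R$. Let $\rho^\sigma_{RQ}=\mathcal E_Q[\Phi^\sigma]$.

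Averaging $W_x$ over $x\in\mathsf S$ performs this measurement and gives $\bigoplus_\sigma2^{K-N}\rho^\sigma_{RQ}$. The averages over the other classes are unitarily equivalent to this one. The strings in $\mathsf S^\perp$ act on each eigenspace as its logical Pauli group, so averaging over $\mathsf S^\perp$ gives $\bigoplus_\sigma2^{K-N}\pi_R\otimes\rho^\sigma_Q$. Thus

$$S(\ell|AQ)=2\ln d-\mathbb E_\sigma\big(\ln d+S[\rho_Q^\sigma]-S[\rho^\sigma_{RQ}]\big)=\bar I.$$

The Gibbs principle and the Golden–Thompson inequality give $D(\tau\|\tau')\ge{\rm tr}[\tau\ln X]-\ln{\rm tr}[\tau'X]$. Take $\tau$ to be the joint state of $\ell$ and $AQ$, with $\tau'=\mathbb 1_\ell\otimes\tau_{AQ}$ and $X=\sum_\ell|\ell\rangle\langle\ell|\otimes X_\ell$. Then $D(\tau\|\tau')=-S(\ell|AQ)$ and ${\rm tr}[\tau'X]\le1$, which proves (i). Singular $X_\ell$ are handled by a limit.

For (ii), measure $\sigma$ on $A$ and apply the optimal recovery for that sector on $Q$. Then project onto the $d^2$ orthogonal states $(P_x)_A|\Phi^\sigma\rangle$, one for each class. The operator $(P_x)_A$ commutes with the first two steps, so the success probability is $\bar f$ for every $x$. ∎

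The next lemma extracts the smoothing map of Eq. (11) from the added noise.

**Lemma S3.** *Let $\rho=\bigotimes_i\rho_i$ be a state, $\mathcal T=\bigotimes_i\mathcal T_i$ a channel, and $0<\delta<1$. Suppose that each map $\mathcal T_i-\delta\,\mathcal T_i[\rho_i]\,{\rm tr}$ is completely positive. Then for every $0\le M\le\mathbb 1$ there is $0\le M'\le\mathbb 1$ with*

$$\mathcal T^\dagger M=\mathcal S_\delta M',\qquad{\rm tr}[\rho M']={\rm tr}[\mathcal T[\rho]M].$$

*The same holds for classical distributions and Markov kernels.*

*Proof.* The map $\Lambda_i=(\mathcal T_i-\delta\,\mathcal T_i[\rho_i]\,{\rm tr})/(1-\delta)$ is a channel with $\Lambda_i[\rho_i]=\mathcal T_i[\rho_i]$. Hence $[(1-\delta)\,{\rm id}+\delta\mathcal P_i]\Lambda_i^\dagger=\mathcal T_i^\dagger$. Take $M'=(\bigotimes_i\Lambda_i^\dagger)M$. ∎

The operator $\mathcal T^\dagger M$ does not depend on $\rho$, although its factorisation does. A single decoder is therefore smooth with respect to all the states $W_x$ at once.

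## IV. PROOF OF THEOREM 2: GENERAL PRODUCT NOISE

Write $\bar f=\bar f(\mathcal D_s^{\otimes N}\mathcal E)$ and $\rho_x=W_x(\mathcal D_{s/2}^{\otimes N}\mathcal E)$. Each two-qubit factor $W$ of $W_x(\mathcal E)$ has a maximally mixed marginal on $A$. So $\mathcal D_t$ sends it to $(1-t)W+t\mathbb 1/4$. It follows that each factor of $\rho_x$ is at least $(s/8)\mathbb 1$, and that

$$W_x(\mathcal D_s^{\otimes N}\mathcal E)=\mathcal T[\rho_x],\qquad\mathcal T_i=(1-u)\,{\rm id}+u\,\frac{\mathbb 1}4\,{\rm tr},\qquad u=\frac{s}{2-s}\ge\frac s2.$$

Put $\eta=s/16$ and $\delta=1-(1-\eta)^2$, so that $\mathcal S_\delta=\mathcal S_\eta^2$. Since $\delta\le s/8\le u/4$, the hypothesis of Lemma S3 holds for every $\rho_x$.

Let $(M_\ell)$ be the decoder of Lemma S2(ii) for $\mathcal D_s^{\otimes N}\mathcal E$. The operators $X_\ell=\mathcal T^\dagger M_\ell$ also form a decoder. For each $x$, Lemma S3 writes $X_{\ell(x)}=\mathcal S_\eta^2M'$, with the smoothing taken relative to $\rho_x$ and ${\rm tr}[\rho_xM']=\bar f$. Data processing, Lemma S2(i) and Proposition 1 now give

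$$\bar I(\mathcal E)\le\bar I(\mathcal D_{s/2}^{\otimes N}\mathcal E)\le-\mathbb E_x\,{\rm tr}[\rho_x\ln X_{\ell(x)}]\le\frac{512\ln^2(16/s)}{s^2}\ln\frac1{\bar f}.\qquad∎$$

## V. PROOF OF THEOREM 3: PAULI AND ERASURE NOISE

### A. Pauli noise

We use the following case of reverse hypercontractivity [12]. On any finite product probability space, for $g\ge0$ and $0<\delta<1$, the classical version of Eq. (11) satisfies

$$\mathbb E\ln\mathcal S_\delta g\ge\frac1\delta\ln\mathbb E\,g^\delta.\tag{S5}$$

If $g\le1$, the right-hand side is at least $\delta^{-1}\ln\mathbb Eg$.

Let $e=\sum_je_j$ and $e'=\sum_je'_j$ be the errors of $\mathcal E$ and $\mathcal G$, with $e_j,e'_j\in G_j$. The states $W_x(\mathcal E)$ and $W_x(\mathcal G\mathcal E)$ are diagonal in the Bell basis. Their eigenvalues are the distributions of $x+e$ and $x+e+e'$.

Let $m_\ell(y)$ be the Bell-diagonal entries of the decoder of Lemma S2(ii) for $\mathcal G\mathcal E$. Define a new diagonal decoder by $X_\ell(y)=\mathbb E_{e'}\,m_\ell(y+e')$.

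Fix $x$, and give $\prod_jG_j$ the product distribution of $(e_j)_j$. Put
$$g(a_1,\dots,a_n)=m_{\ell(x)}\Big(x+\sum_ja_j\Big).$$
Let $\mathcal T_j$ be the Markov kernel on $G_j$ that adds $e_j'$. Then $X_{\ell(x)}(x+e)=(\mathcal T^\dagger g)(e_1,\dots,e_n)$.

All transition probabilities of $\mathcal T_j$ are at least $\delta$, so Lemma S3 applies. It gives $\mathcal T^\dagger g=\mathcal S_\delta g'$ with $0\le g'\le1$ and $\mathbb Eg'=f(\mathcal G\mathcal E)$. By Eq. (S5),

$$-\mathbb E_e\ln X_{\ell(x)}(x+e)\le\frac1\delta\ln\frac1{f(\mathcal G\mathcal E)}.$$

Averaging over $x$ and applying Lemma S2(i) proves Eq. (6). ∎

### B. Erasure noise

Erasing a known set $J$ is equivalent to applying a uniformly random Pauli string on $J$. Let $e^{h(J)}$ be the number of logical classes that have a representative supported in $J$.

In the dense-coding problem, $\ell$ is uniform over $e^{h(J)}$ classes given the received Bell label. By Lemma S2, the loss for this channel is $h(J)$ and its squared optimal fidelity is at most $e^{-h(J)}$. The receiver knows $J$, so

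$$I(p')=\mathbb E_{p'}h,\qquad f(p)\le\mathbb E_p\,e^{-h}.$$

Adding a site to $J$ multiplies the number of classes by a factor between 1 and 4. The increments of $h$ therefore lie in $[0,2]$. Put $c=1-p'/p$. For $a\in[0,2]$,

$$1-p+pe^{-ca}\le\exp[-pca(1-ca/2)]\le e^{-p'ca}.$$

This is the inequality $\mathbb E_pe^{-ch}\le e^{-c\,\mathbb E_{p'}h}$ for one site with the others fixed. Averaging $h$ over one site keeps its other increments in $[0,2]$, so the inequality can be applied to each site in turn. Since $h\ge0$ and $c\le1$,

$$f(p)\le\mathbb E_p\,e^{-ch}\le e^{-cI(p')}.\qquad∎$$

## VI. PROOF OF PROPOSITION 3: FIXED SIGNS UNDER AMPLITUDE DAMPING

Rates and capacities in this section are in bits. We use three standard facts.

1. The coherent information of any input to $n$ uses of a channel is at most $n$ times its quantum capacity. The qubit erasure channel has capacity $1-2p$ for $p\le1/2$ [22].
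2. The quantum capacity is continuous in the channel [23].
3. On a memoryless channel, a uniformly random stabiliser code has vanishing mean optimal infidelity at any rate below the coherent information of the maximally mixed input. This is the decoupling theorem [24] for the Clifford group, which is a unitary 2-design.

*Two inner encodings.* For $c\in\{0,1\}$, let $\mathcal N_c$ be the encoding $|u\rangle\mapsto|u,u\oplus c\oplus1\rangle$ followed by $\mathcal A_{p,\nu}^{\otimes2}$.

Take first $(p,\nu)=(1/4,0)$. Then $\mathcal N_0$ is an erasure channel of rate $1/4$. Its capacity, and its coherent information at the maximally mixed input, both equal $1/2$. For $\mathcal N_1$ at that input, the output has spectrum $(17,9,3,3)/32$ and the environment has spectrum $(25,1,3,3)/32$. Its coherent information is

$$\tfrac1{32}\,(25\log_225-17\log_217-9\log_29)>0.564.$$

The mean of the two coherent informations exceeds $0.532$. By continuity, we can fix $\nu\in(0,1)$ and $p_*\in(1/4,1)$ with two properties:

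- At $(1/4,\nu)$, the capacity of $\mathcal N_0$ is below $0.51$.
- At $(p_*,\nu)$, the mean of the two coherent informations exceeds $0.53$.

*The code.* Let $n=4^j$. Take an outer stabiliser code with $K=\lceil0.52\,n\rceil$ logical qubits, and label its $n$ physical qubits by $(a,a')\in\mathbb F_2^j\times\mathbb F_2^j$. Prepare an auxiliary register in the state

$$2^{-j/2}\sum_{b\in\mathbb F_2^j}|b\rangle^{\otimes2^j}.$$

Controlled on $b$, apply the inner encoding $c=a\cdot b$ to qubit $(a,a')$. The encoder is Clifford, so the result is a stabiliser code of finite rate on $N=2n+j2^j$ qubits.

*Recovery at $p_*$.* Measure the auxiliary register in the computational basis. Each bit of $b$ is seen through $2^j$ independent uses of a fixed binary channel whose two output distributions differ. So $b$ is identified except with probability $je^{-\Omega(2^j)}$.

For every $b\ne0$, exactly half the outer qubits pass through $\mathcal N_0$ and half through $\mathcal N_1$. By fact 3, applied to $\mathcal N_0\otimes\mathcal N_1$, a random outer code has vanishing mean infidelity. This mean is the same for all $b\neq0$, because the ensemble is invariant under permutations of the qubits. Fix an outer code whose infidelity, averaged over $b\ne0$, is at most that mean. The value $b=0$ has probability $2^{-j}$, so $f(p_*)\to1$.

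*Loss at $p=1/4$.* Removing the noise from the auxiliary register can only lower $I$. After doing so, $\rho'_{RE}=2^{-j}\sum_b\rho^b_{RE}$, where $\rho^b$ is the state for fixed $b$. Adjoining the classical label $b$ to $E$ raises the mutual information by at most $j\ln2$. Hence

$$I\ge2^{-j}I_{R:E}[\rho^{0}]-j\ln2.$$

For $b=0$ the outer code passes through $\mathcal N_0^{\otimes n}$. Fact 1 gives $I_{R:E}[\rho^0]\ge(K-0.51\,n)\ln2$, and so

$$I(1/4)\ge(0.01\cdot2^j-j)\ln2\to\infty.$$

Since $I$ is non-decreasing in $p$, we conclude that $p_{\rm th}^I\le1/4<p_*\le p_{\rm th}^{\rm opt}$. ∎
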